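# The Rossby radius is the exact range of semigeostrophic shallow water inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal transport formulation of the semigeostrophic shallow water equations, the layer depth is recovered from a measure in geostrophic coordinates by a global minimisation. We ask how far a local change of this measure is felt. Suppose that two states have depth at most $H$ on a disc of radius $r$, and that their geostrophic measures agree there. We prove that their depths at the centre differ by at most $C_\theta He^{-\theta r/L_0}$ for every $\theta<1$, where $L_0=\sqrt{gH}/f$ is the Rossby radius. The estimate is false for $\theta>1$. No regularity or smallness is assumed, so particles, fronts and dry regions are allowed. For the entropic approximation of Benamou, Cotter, Francis and Malamut we prove corresponding integral estimates for depth and momentum, with constants independent of the regularisation parameter $\varepsilon$. Regularisation lengthens the range: up to $O(\varepsilon^2)$, its square lies between $L_0^2+\varepsilon/2$ and $L_0^2+\varepsilon$. The main tool is a Hardy inequality for the linearised Sinkhorn iteration.

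## 1 Introduction

The semigeostrophic (SG) equations model slowly evolving rotating flows, and remain meaningful when fronts are present (Hoskins, 1975; Cullen, 2006). In their shallow water version (SWSG), analysed by Cullen and Gangbo (2001), a measure $\sigma$ is transported in geostrophic coordinates. At each time the depth $h$ is found by minimising the sum of a transport cost to $\sigma$ and a potential energy. Since the density of $\sigma$ is an inverse potential vorticity, this step is a potential vorticity inversion in the sense of Hoskins et al. (1985). Benamou et al. (2025) introduced an entropic regularisation of it, which they solve for sums of Dirac masses by a Sinkhorn iteration involving the Lambert function.

For small disturbances of a layer of depth $H$, inversion reduces to a Helmholtz equation, and the response decays exponentially on the scale $L_0=\sqrt{gH}/f$ (Rossby, 1938). In one space dimension, the finite amplitude problem still reduces to an ordinary differential equation (Zeitlin et al., 2003). Neither description covers the states for which optimal transport is used. The linearised inversion operator has zero conductivity across a front and infinite conductivity inside the cell of a particle, and it degenerates at a shoreline. Such states also lie outside the theory of the linearised Monge–Ampère equation (Caffarelli and Gutiérrez, 1997). It is conceivable that some arrangement of particles transmits a disturbance much further than $L_0$.

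The closest results that we know for rough data come from gradient flows, since the inversion is also one minimising movement step for the porous medium equation. This step obeys a comparison principle (Alexander et al., 2014) and is an $L^1$ contraction (Jacobs et al., 2020). There is also a quantitative stability theory for transport to arbitrary targets (Delalande and Mérigot, 2023; OpenAI, 2026; Ruan, 2026). These results bound the size of the response, but not its decay in space. Spatial decay is what would justify computing on subdomains; for algorithms of that kind see Medina et al. (2024).

In this paper we show that no arrangement does better than the linear theory. The range of the nonlinear inversion is the Rossby radius of the deepest column, with constant exactly one. We also bound the range of the entropic inversion from both sides, and we characterise the measures of infinite mass that can be inverted on the whole plane. Physical space is kept continuous throughout, and the debiased model of Benamou et al. (2025) is not treated.

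We use exponential weights in the manner of Combes and Thomas (1973) and Agmon (1982). They are applied to the covariance form of the linearised entropic problem, a form exploited by Delalande (2022) for fixed marginals. The new ingredient is Proposition 4, which controls the error made by the weight without any ellipticity and without losing a constant factor.

Section 2 sets out the exact and entropic inversion problems. Section 3 proves the integral estimates for all $\varepsilon\ge0$, and Section 4 proves the pointwise estimate for $\varepsilon=0$. Section 5 gives the lower bounds on the range and the application to an unbounded ocean.

## 2 The SWSG inversion problem

### 2.1 Balanced states

Let $f>0$ and $g>0$ be the Coriolis and gravity parameters. We remove them by multiplying $h$ and $\sigma$ by $g/f^2$. Depth is then a squared length, and $L_0=\sqrt H$. We write $c(x,y)=\frac12|x-y|^2$, $D_r(z)$ for an open disc, and $D_r=D_r(0)$. The set of finite, nonnegative, compactly supported measures on $\mathbb R^2$ is denoted by $\mathcal M$.

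Let $\Omega\subset\mathbb R^2$ be closed and convex with nonempty interior. A *balanced state* is a continuous function $h\ge0$ on $\Omega$ satisfying the weak form of Cullen's stability principle: $P(x)=\frac12|x|^2+h(x)$ is convex. Its geostrophic measure and dual potential are
$$
\sigma=(\nabla P)_\#(h\,dx),\qquad \psi(y)=\inf_{x\in\Omega}\{h(x)+c(x,y)\}.
$$
By the definition of the subdifferential,
$$
y\in\partial P(x)\iff h(x)+c(x,y)=\psi(y).\tag{2.1}
$$
If $\Omega=\mathbb R^2$ and $h\le H$, then $\psi\le H$. Hence
$$
|y-x|\le\sqrt{2H}\quad\text{for }y\in\partial P(x),\tag{2.2}
$$
and $h$ is $\sqrt{2H}$-Lipschitz.

Suppose that $\sigma\in\mathcal M$. Let $\mathcal E_\sigma(\tilde h)=\mathrm{OT}(\tilde h\,dx,\sigma)+\frac12\int\tilde h^2$, where $\mathrm{OT}$ is the transport cost for $c$. By (2.1), every competitor satisfies
$$
\mathcal E_\sigma(\tilde h)\ge\int\psi\,d\sigma-\int h\tilde h+\tfrac12\int\tilde h^2=\mathcal E_\sigma(h)+\tfrac12\|\tilde h-h\|_{L^2}^2 .
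$$
Thus $h$ is the unique minimiser of $\mathcal E_\sigma$. In particular it is determined by $\sigma$, and we denote it by $h_0[\sigma]$.

### 2.2 Entropic regularisation

Until the end of Section 3 we take $\Omega=\mathbb R\times I$, where $I$ is a closed interval containing $0$. The domain is therefore a channel, a half-plane or the plane. For $\varepsilon>0$, the optimality conditions of Benamou et al. (2025, Section 3.1), with the kernel normalised as $e^{-c/\varepsilon}$, read
$$
\psi(y)=-\varepsilon\log\int_\Omega e^{-(h(x)+c(x,y))/\varepsilon}dx,\qquad
Z(x)=\int e^{(\psi(y)-c(x,y))/\varepsilon}d\sigma(y),\qquad
h=\varepsilon W_0(Z/\varepsilon).\tag{2.3}
$$
Here $W_0$ is the Lambert function, so that $Z=he^{h/\varepsilon}$. The optimal plan has density $k=e^{(\psi-h-c)/\varepsilon}$ with respect to $dx\,d\sigma$, and
$$
\int_\Omega k\,dx=1,\qquad\int k\,d\sigma=h.
$$

For $\sigma\ne0$, let $\mathrm E_x$ and $\mathrm{Cov}_x$ denote expectation and covariance in $y$ under $k(x,y)\,d\sigma(y)/h(x)$. Put
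$$
v=y-x,\qquad p=\frac h{h+\varepsilon}.
$$
Differentiating $Z$ gives $\nabla h=p\,\mathrm E_xv$, so $\nabla_xk=k(v-p\,\mathrm E_xv)/\varepsilon$. Since $h(1-p)=\varepsilon p$, it follows that
$$
\nabla(h\,\mathrm E_x\chi)=h\,\mathrm E_x\nabla_x\chi+p\Big(\mathrm E_x[\chi v]+\frac h\varepsilon\mathrm{Cov}_x(\chi,v)\Big)\tag{2.4}
$$
almost everywhere, for locally bounded $\chi(x,y)$ that are uniformly Lipschitz in $x$. For all $\varepsilon\ge0$ we set
$$
M=\nabla\big(\tfrac12h^2+\varepsilon h\big).
$$
This equals $h\,\mathrm E_xv$ when $\varepsilon>0$. Up to a right-angle rotation and a constant factor, it is the geostrophic momentum.

The next proposition collects basic facts. They are variants of results in Chizat et al. (2018), Jacobs et al. (2020) and Benamou et al. (2025). We include a proof because $\Omega$ is unbounded.

**Proposition 1.** *Let $\sigma,\tau\in\mathcal M$. The following properties hold.*

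*(i) For $\varepsilon>0$, the system (2.3) has a unique bounded solution $h_\varepsilon[\sigma]$. The map $t\mapsto h_\varepsilon[\sigma+t\tau]\in C_b(\Omega)$ is continuous on $[0,1]$ and $C^1$ on $(0,1]$.*

*(ii) The state $h_0[\sigma]$ exists. As $\varepsilon\to0$, $h_\varepsilon[\sigma]\to h_0[\sigma]$ locally uniformly, and the suprema converge.*

*(iii) For $\varepsilon\ge0$, we have $h_\varepsilon[\sigma]\le h_\varepsilon[\sigma+\tau]$. If $\Omega=\mathbb R^2$ and $\sigma$ has a bounded density, then $h_\varepsilon[\sigma]\le\|\sigma\|_{L^\infty}$.*

*Proof.* We may assume $\sigma+\tau\neq 0$, and the zero measure gives $h=0$. Let $\varepsilon>0$ and let $\mathcal S$ be the Sinkhorn map $h\mapsto\varepsilon W_0(Z/\varepsilon)$ of a nonzero measure. Then $\mathcal Sh=\Phi(\varepsilon\log Z)$, where $\Phi$ is the inverse of $a\mapsto a+\varepsilon\log a$. The function $\Phi$ is convex and $\Phi'=\Phi/(\Phi+\varepsilon)$.

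The map $h\mapsto\varepsilon\log Z$ preserves order and commutes with adding constants. Let $Z^0$ be the function $Z$ obtained from $h=0$. For every $b\ge\sup Z^0$, the map $\mathcal S$ therefore preserves $\{0\le h\le b\}$, and contracts it in the supremum norm with ratio $b/(b+\varepsilon)$. The contraction principle and the implicit function theorem give (i).

The map $\mathcal S$ is increasing in both $h$ and $\sigma$. In the plane, $Z^0$ is the convolution of $\sigma$ with a Gaussian of unit mass. This gives (iii) for $\varepsilon>0$.

Since $\varepsilon\log Z+\frac12|x|^2$ is convex, the properties of $\Phi$ give $D^2h_\varepsilon\ge-\mathrm{Id}$. If $\sigma$ is supported in $D_\rho$, then $|\nabla h_\varepsilon|\le|x|+\rho$, and $h_\varepsilon$ is radially nonincreasing outside $D_\rho$. Its mass is fixed. The family is thus uniformly bounded, and a subsequence converges locally uniformly to a balanced state $h$, with convergence of the suprema.

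By Laplace's principle, $\psi_\varepsilon$ converges locally uniformly to the dual potential of $h$. The densities $k$ then tend to zero locally uniformly off the set (2.1), and have uniform Gaussian tails in $x$. Any limit of the plans couples $h\,dx$ with $\sigma$ and is concentrated on that set. Hence $h=h_0[\sigma]$. This proves (ii), and (iii) passes to the limit. ∎

## 3 Exponential decay for the entropic inversion

### 3.1 The decay estimate

Let $\kappa$ be the absolute constant fixed in Proposition 4. For $H>0$ and $\varepsilon\ge0$, define $L_\varepsilon$ by
$$
L_\varepsilon^2=H+\varepsilon+\frac{\kappa\,\varepsilon^2}{H+\varepsilon}.
$$
From now on $C$ denotes an absolute constant, and $C_\theta$ a constant depending only on $\theta$.

**Theorem 2.** *Let $\varepsilon\ge0$ and $\sigma,\sigma'\in\mathcal M$. Assume that $h=h_\varepsilon[\sigma]$ and $h'=h_\varepsilon[\sigma']$ are at most $H$, and let $M,M'$ be their momenta. With $L=L_\varepsilon$ and $0\le\theta<1$, the following properties hold.*

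*(i) On $\Omega=\mathbb R\times I$,*
$$
\int_\Omega e^{2\theta x_1/L}|h-h'|^2dx\le\frac{CL^2}{1-\theta^2}\int e^{2\theta y_1/L}\,d|\sigma-\sigma'|(y).
$$

*(ii) If $\Omega=\mathbb R^2$ and $\sigma=\sigma'$ on $D_r(z)$, then*
$$
L^{-3}\|h-h'\|_{L^2(D_L(z))}+L^{-5}\|M-M'\|_{L^1(D_L(z))}\le C_\theta\,e^{-\theta r/L}.
$$

**Remark 1.** In the plane, Proposition 1(iii) allows us to take for $H$ any bound on the densities of $\sigma$ and $\sigma'$. The geostrophic flow is divergence free and preserves such a bound, so a single radius then serves for all times.

The problem is invariant when lengths are multiplied by $a$, depths and $\varepsilon$ by $a^2$, and masses by $a^4$. In Sections 3.2 and 3.3 we fix $\varepsilon>0$ and a solution of (2.3) with $0<h\le H$, in units where $L_\varepsilon=1$. Then
$$
\delta:=1-H-\varepsilon\ge\kappa\varepsilon^2.\tag{3.1}
$$
The constants $C$ below use only $H+\varepsilon\le1$, and so do not depend on $\kappa$.

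### 3.2 Tails of the entropic plan

We first give a substitute for (2.2). Write $s=y_1-x_1$ and $\beta=\sin(3/2)<1$, and define
$$
T(s)=e^{3|s|}\mathbf 1_{\{|s|>3/2\}},\qquad N=\{(x,y):H-h(x)<\beta s^2/2\}.
$$

**Proposition 3.** *The following bounds hold.*

*(i) For every $y$, $\ \int_\Omega k\,T(s)\,dx\le C\varepsilon^3$ and $\int_\Omega k\,s^4\mathbf 1_N\,dx\le C\varepsilon^2$.*

*(ii) For every $x$, $\ h(x)\,\mathrm E_xT(s)\le C\varepsilon^4$.*

*Proof.* Since $H,\varepsilon\le1$, for $|s|\ge3/2$ we have
$$
\frac{s^2/2-H}{\varepsilon}\ge\frac{s^2}{18\varepsilon}\ge\frac{s^2}{36}+\frac1{16\varepsilon}.\tag{3.2}
$$

(i) Under $k(\cdot,y)\,dx$, the conditional density of $x_1$ given $x_2$ is proportional to $e^{-(h+s^2/2)/\varepsilon}$. As $h\le H$ on the whole line, this density is at most
$$
(2\pi\varepsilon)^{-1/2}e^{(H-h(x)-s^2/2)/\varepsilon}.
$$
The first bound follows from (3.2). On $N$ the exponent is at most $-(1-\beta)s^2/(2\varepsilon)$, which gives the second.

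(ii) For $r>0$,
$$
Z(x\pm re_1)=Z(x)\,\mathrm E_xe^{(\pm rs-r^2/2)/\varepsilon}.
$$
Since $h\le Z\le e^{H/\varepsilon}$, Markov's inequality gives $h\,\mathrm E_x\mathbf 1_{\{|s|\ge r\}}\le2e^{(H-r^2/2)/\varepsilon}$. Multiply by $e^{3(r+1)}$, sum over $r=\frac32,\frac52,\dots$, and use (3.2). ∎

### 3.3 A Hardy inequality

We shall see that the linearisation of (2.3) is governed by the symmetric form
$$
\mathcal B(w,\phi)=\int_\Omega p\Big(\mathrm E_x[w\phi]+\frac h\varepsilon\mathrm{Cov}_x(w,\phi)\Big)dx,\qquad w,\phi\in L^\infty(\sigma).
$$
Under $\mathrm E_x$, let $\tilde y$ be an independent copy of $y$. A tilde denotes evaluation at $\tilde y$, and $\ell=y_1-\tilde y_1=s-\tilde s$. From $\mathrm{Cov}_x(w,\phi)=\frac12\mathrm E_x[(w-\tilde w)(\phi-\tilde\phi)]$ we obtain
$$
\mathcal B(e^{-\theta y_1}\phi,e^{\theta y_1}\phi)=\mathcal B(\phi,\phi)-\mathcal R_\theta(\phi),\qquad
\mathcal R_\theta(\phi)=\int_\Omega\frac{ph}\varepsilon\,\mathrm E_x\big[\phi\tilde\phi\,(\cosh\theta\ell-1)\big]dx.\tag{3.3}
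$$

**Proposition 4.** *If $\kappa$ is a sufficiently large absolute constant, then $\mathcal R_1(\phi)\le\mathcal B(\phi,\phi)$ for all $\phi\in L^\infty(\sigma)$.*

The integrand of $\mathcal R_1$ is of order $1/\varepsilon$ on a front, so the inequality cannot be proved pointwise in $x$. We first add an exact derivative built from $\tan s$. This is possible because the largest displacement $\sqrt2$ allowed by (2.2) is smaller than $\pi/2$.

*Proof.* Let $\zeta(s)=\tan s$ on $[-\frac32,\frac32]$, extended continuously by constants. The function $\partial_1\big(h\,\mathrm E_x[\phi^2\zeta(s)]\big)$ has integral zero over $\Omega$, since $k$ has Gaussian decay in $x$. Expand it by (2.4) and add it to (3.3) with $\theta=1$. This gives
$$
\mathcal B(\phi,\phi)-\mathcal R_1(\phi)=\int_\Omega p\Big(\mathrm E_x[m\phi^2]+\frac h{2\varepsilon}\mathrm E_xF\Big)dx,\tag{3.4}
$$
where
$$
m=1+s\zeta(s)-(h+\varepsilon)\zeta'(s),\qquad
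F=\phi^2+\tilde\phi^2-2\phi\tilde\phi\cosh\ell+\ell\big(\phi^2\zeta(s)-\tilde\phi^2\zeta(\tilde s)\big).
$$

*The term $F$.* We claim that $F\ge0$ when $|s|,|\tilde s|\le\frac32$. This is clear if $s=\tilde s$, so by symmetry assume $\tilde s<s$. Define $q$ on $[\tilde s,s]$ by requiring that $e^tq(t)$ be affine, with $q(s)=\phi$ and $q(\tilde s)=\tilde\phi$. Since $(e^tq)'$ is constant,
$$
\phi^2+\tilde\phi^2-2\phi\tilde\phi\cosh\ell=\ell\int_{\tilde s}^s(e^tq)'(e^{-t}q)'\,dt=\ell\int_{\tilde s}^s(q'^2-q^2)\,dt.
$$
Therefore
$$
F=\ell\int_{\tilde s}^s\big(q'^2-q^2+(q^2\tan t)'\big)\,dt=\ell\int_{\tilde s}^s(q'+q\tan t)^2dt\ge0.
$$
As $\zeta$ is bounded, it follows that for all $s,\tilde s$,
$$
F\ge-C(\phi^2+\tilde\phi^2)\big(T(s)+T(\tilde s)\big).\tag{3.5}
$$

*The term $m$.* We claim that, for $|s|\ne\frac32$,
$$
\frac m{h+\varepsilon}\ge\delta-Cs^4\mathbf 1_N.\tag{3.6}
$$
For $|s|>\frac32$ we have $m\ge1$, and the claim is clear. For $|s|<\frac32$,
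$$
m=\frac{1-G(s)-h-\varepsilon}{\cos^2s},\qquad G(s)=\sin s\,(\sin s-s\cos s).
$$
Here $G<1$, and $\sin s-s\cos s=\int_0^st\sin t\,dt$ gives
$$
0\le G(s)\le\tfrac13|\sin s|\,|s|^3\le\min\{s^4/3,\ \beta s^2/2\}.
$$
Outside $N$, the numerator of $m$ is $\delta+(H-h)-G\ge\delta$, and (3.6) follows. On $N$ we use $h+\varepsilon\le1-\delta$ to obtain
$$
\frac{m\cos^2s}{h+\varepsilon}=\frac{1-G}{h+\varepsilon}-1\ge(1-G)(1+\delta)-1\ge\delta-2G,
$$
which again gives (3.6).

*Conclusion.* Insert (3.5) in (3.4), and use $p\,\mathrm E_x[\,\cdot\,]=(h+\varepsilon)^{-1}\int(\,\cdot\,)\,k\,d\sigma$. The right side of (3.4) is then at least $\int\Lambda\phi^2d\sigma$, where
$$
\Lambda(y)=\int_\Omega k\Big(\frac m{h+\varepsilon}-\frac{Cp}\varepsilon\big(T(s)+\mathrm E_xT\big)\Big)dx.
$$
By (3.6), Proposition 3 and $p\le\min\{1,h/\varepsilon\}$, we have $\Lambda\ge\delta-C\varepsilon^2$. By (3.1) this is nonnegative once $\kappa\ge C$. ∎

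**Remark 2.** The constant one was suggested by the smooth one-dimensional problem with $\varepsilon=0$. There the linearised mass flux solves $-j''+(P''/h)j=0$, while $-h''+(P''/h)h=1$. Thus $h$ is the landscape function of this Schrödinger operator, and the effective potential of Arnold et al. (2019) predicts the decay rate $h^{-1/2}$. This observation is not used in the proofs.

### 3.4 Proof of Theorem 2

It suffices to treat $\varepsilon>0$. The case $\varepsilon=0$ then follows by slightly increasing $H$ and using Proposition 1(ii), together with lower semicontinuity of the total variation for the momentum term. We take $L=1$.

By Proposition 1(iii), we may compare both measures with their minimum $\sigma\wedge\sigma'$. We therefore assume $\sigma=\sigma'+\tau$ with $0\ne\tau\in\mathcal M$. The depths of $\sigma_t=\sigma'+t\tau$ increase with $t\in[0,1]$ and are at most $H$.

*Step 1: linearisation.* Fix $t\in(0,1]$. All quantities now refer to $\sigma_t$, and a dot denotes $\partial_t$. We have $\dot\psi=\int k\dot h\,dx\ge0$. Put
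$$
w=\dot\psi+\varepsilon\frac{d\tau}{d\sigma_t},\qquad\text{so that}\quad 0\le w\le\dot\psi+\frac\varepsilon t .
$$
Differentiating $h=\int k\,d\sigma_t$ gives
$$
\dot h=p\,\mathrm E_xw.\tag{3.7}
$$
Hence, for $\chi\in L^\infty(\sigma_t)$,
$$
\int\chi\,d\tau=\frac1\varepsilon\int\chi\,(w-\dot\psi)\,d\sigma_t=\int_\Omega\frac h\varepsilon\big(\mathrm E_x[w\chi]-p\,\mathrm E_xw\,\mathrm E_x\chi\big)dx=\mathcal B(w,\chi).\tag{3.8}
$$

*Step 2: the weighted energy.* Let $\phi=e^{\theta y_1}w\ge0$ and $a_t=\mathcal B(\phi,\phi)^{1/2}$. Since $\cosh\theta\ell-1\le\theta^2(\cosh\ell-1)$, Proposition 4 gives $\mathcal R_\theta(\phi)\le\theta^2a_t^2$. Taking $\chi=e^{2\theta y_1}w$ in (3.8) and using (3.3), we find
$$
(1-\theta^2)\,a_t^2\le\int e^{2\theta y_1}\Big(\dot\psi+\frac\varepsilon t\Big)d\tau.
$$
Now $\int_0^1\dot\psi\,dt\le H\le1$ by (2.3), and $\int_0^1\sqrt{\varepsilon/t}\,dt\le2$. Consequently,
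$$
\int_0^1a_t\,dt\le\frac3{\sqrt{1-\theta^2}}\Big(\int e^{2\theta y_1}d\tau\Big)^{1/2}.\tag{3.9}
$$

*Step 3: the depth.* Proposition 3(ii) gives $p\,\mathrm E_xe^{2|s|}\le C$. By (3.7) and the Cauchy–Schwarz inequality,
$$
(e^{\theta x_1}\dot h)^2=\big(p\,\mathrm E_x[e^{-\theta s}\phi]\big)^2\le Cp\,\mathrm E_x\phi^2.
$$
Thus $\|e^{\theta x_1}\dot h\|_{L^2}\le Ca_t$. Integrating in $t$ and using (3.9) proves (i).

*Step 4: the momentum.* Let $\Omega=\mathbb R^2$ and $z=0$. Proposition 3 now applies to both components of $v$. In particular $|M|\le C$. By (2.4),
$$
\operatorname{div}M=-2h+p\,\mathrm E_x|v|^2+\frac{ph}{2\varepsilon}\mathrm E_x|v-\tilde v|^2,
$$
so the divergence theorem gives $\int_{D_1}\frac{ph}\varepsilon\mathrm E_x|v-\tilde v|^2dx\le C$. With $\omega=e^{\max(|s|,|\tilde s|)}$, we have
$$
\omega^2|v-\tilde v|^2\le C|v-\tilde v|^2+C\sum_{i=1,2}\big(T(v_i)+T(\tilde v_i)\big).
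$$
Proposition 3(ii) therefore yields
$$
\int_{D_1}\frac{ph}\varepsilon\mathrm E_x\big[\omega^2|v-\tilde v|^2\big]dx\le C,\qquad
\int_{D_1}p\,\mathrm E_x\big[e^{2|s|}|v|^2\big]dx\le C.\tag{3.10}
$$

By (3.7) and (2.4),
$$
\dot M=\nabla(h\,\mathrm E_xw)=p\,\mathrm E_x[wv]+\frac{ph}{2\varepsilon}\mathrm E_x\big[(w-\tilde w)(v-\tilde v)\big].
$$
For $x\in D_1$ we have
$$
w\le Ce^{|s|}\phi,\qquad|w-\tilde w|\le C\omega\big(|\phi-\tilde\phi|+|\ell|\min(\phi,\tilde\phi)\big).
$$
Moreover, $\ell^2\min(\phi,\tilde\phi)^2\le2\phi\tilde\phi(\cosh\ell-1)$. The Cauchy–Schwarz inequality, (3.10) and Proposition 4 give
$$
\|\dot M\|_{L^1(D_1)}\le C\big(\mathcal B(\phi,\phi)+\mathcal R_1(\phi)\big)^{1/2}\le Ca_t.
$$
Integrating in $t$, we obtain for the two original states
$$
\|h-h'\|_{L^2(D_1)}+\|M-M'\|_{L^1(D_1)}\le C_\theta\Big(\int e^{2\theta y_1}d\tau\Big)^{1/2}.\tag{3.11}
$$

*Step 5: all directions.* Choose $\theta_1<1$ and an integer $n\geq 3$ such that $\theta_2=\theta_1\cos(\pi/n)>\theta$. Divide the plane into $n$ equal sectors, and add the corresponding parts of $\tau$ to $\sigma'$ one at a time. All intermediate depths are at most $H$. For each part, rotate its sector so that it is centred on the negative $y_1$-axis, and apply (3.11) with $\theta_1$. Summing, we bound the left side of (3.11) by
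$$
C_\theta\Big(\int_{|y|\ge r}e^{-2\theta_2|y|}d\sigma\Big)^{1/2}.
$$
By Proposition 3(i), at least half of the mass of $k(\cdot,y)$ lies within distance $C$ of $y$. Since $h\le1$, every unit disc has $\sigma$-mass at most $C$. The last display is thus at most $C_\theta e^{-\theta r}$, which proves (ii). ∎

## 4 A pointwise estimate for the unregularised inversion

For $\varepsilon=0$ the estimate holds pointwise, and it needs only local hypotheses.

**Theorem 5.** *Let $h$ and $h'$ be balanced states on convex domains that both contain $D_r(z)$. Assume that $h,h'\le H$ on $D_r(z)$, and that their geostrophic measures agree on $D_r(z)$. Then, for $0\le\theta<1$,*
$$
|h(z)-h'(z)|\le C_\theta\,H\,e^{-\theta r/\sqrt H}.
$$

In physical units the exponent is $-\theta fr/\sqrt{gH}$. The theorem covers bounded basins, and it covers periodic channels after lifting to the infinite strip.

In deep water we combine the momentum estimate with a maximum principle on circles. This is a classical two-dimensional device; see Bella and Schäffner (2021) for its use with degenerate equations. In shallow water we compare one state with a dilation of the other. Both steps rest on Alexandrov's subdifferential comparison argument (Gutiérrez, 2001, Chapter 1).

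*Proof.* We may take $H=1$, $z=0$ and $r\ge4$.

*Step 1: reduction to the plane.* Define on $\mathbb R^2$
$$
\hat h(x)=\max\Big\{0,\ \max_{|y|\le r-2}\big(\psi(y)-c(x,y)\big)\Big\}.
$$
This is a balanced state, and $\hat h\le h$ on $\Omega$. Since $\psi(y)\le h(y)\le1$ for $|y|\le r-2$, it is at most $1$ and is supported in $D_r$.

If $y\in\partial P(x)\cap D_{r-2}$, then (2.1) gives $\hat h(x)=h(x)$ and $y\in\partial\hat P(x)$. Conversely, suppose that $\hat h(x)>0$ and that $\hat P$ is differentiable at $x$ with gradient $y\in D_{r-2}$. Then $y$ attains the inner maximum. The function $\psi-c(x,\cdot)$ is concave, so this interior maximum is global. Its value is $h(x)$, because $\partial P(x)\ne\emptyset$. Hence $\hat h(x)=h(x)$ and $y\in\partial P(x)$. Together these facts show that $\hat\sigma=\sigma$ on $D_{r-2}$.

For $y\in\partial P(0)$ we have $1\ge h(x)\ge x\cdot y-\frac12|x|^2$ on the circle $|x|=\sqrt2$. Thus $|y|\le\sqrt2<r-2$, and $\hat h(0)=h(0)$.

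Apply the same construction to $h'$, and compare both measures with their minimum. We are reduced to compactly supported states $h'\le h\le1$ on $\mathbb R^2$ with $\sigma\ne\sigma'$. Put
$$
\eta=h-h'\ge0,\qquad d(x)=\operatorname{dist}\big(x,\operatorname{supp}(\sigma-\sigma')\big).
$$
It remains to show that the finite number $S=\sup e^{\theta d}\eta$ is at most $C_\theta$. Below, $z$ denotes an arbitrary point.

*Step 2: comparison with a dilation.* Let $D=D_R(z)$ with $d(z)\ge R+2$, and let $\lambda\ge0$. Set
$$
x^\lambda=z+(1+\lambda)(x-z),\qquad P_\lambda(x)=\frac{P'(x^\lambda)+\lambda P'(z)}{1+\lambda},
$$
where $P'=\frac12|x|^2+h'$. By convexity $P_\lambda\ge P'$, with equality at $z$. Also $\partial P_\lambda(x)=\partial P'(x^\lambda)$.

We claim that if $\max_{\bar D}(P-P_\lambda)>\max_{\partial D}(P-P_\lambda)$, then at some maximum point $x$,
$$
h(x)\le(1+\lambda)^2h'(x^\lambda).\tag{4.1}
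$$

Take $t$ strictly between the two maxima. Let $A=\{x\in D:P-P_\lambda>t\}$, and let $\Sigma=\partial P(A)$, which is a countable union of compact sets. For $x\in A$, $y\in\partial P(x)$ and $\xi\in\bar D\setminus A$,
$$
P_\lambda(\xi)-y\cdot\xi\ \ge\ P(\xi)-y\cdot\xi-t\ \ge\ P(x)-y\cdot x-t\ >\ P_\lambda(x)-y\cdot x.
$$
By convexity, the inequality between the outer terms extends to $\xi\notin\bar D$. Thus every point at which $P'$ has a subgradient in $\Sigma$ lies in the dilated set $A^\lambda$. By (2.2), the two measures agree on $\Sigma$. Therefore
$$
\int_Ah\,dx\le\sigma(\Sigma)=\sigma'(\Sigma)\le(1+\lambda)^2\int_Ah'(x^\lambda)\,dx.
$$
So (4.1) holds somewhere in $A$. Letting $t$ increase to the maximum proves the claim.

For $\lambda=0$, (4.1) says that $\eta(x)\le0$. We deduce the maximum principle $\max_{\bar D}\eta=\max_{\partial D}\eta$.

*Step 3: deep water.* We show that
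$$
h(z)^2\eta(z)\le C_\theta e^{-\theta d(z)}.\tag{4.2}
$$
We may assume that $d(z)\ge3$ and $a=h(z)>0$. Let $\rho=a/4$. Since $h$ is $\sqrt2$-Lipschitz, $a/2\le h\le2a$ on $D_\rho(z)$. The function $V=\frac12(h^2-h'^2)$ satisfies $h\eta/2\le V\le h\eta$ and $\nabla V=M-M'$.

By the maximum principle, each circle $\Gamma_b$ of radius $b<\rho$ about $z$ contains a point where $\eta\ge\eta(z)$. For almost every such $b$,
$$
\frac{a\,\eta(z)}4\le\max_{\Gamma_b}V\le\frac1{2\pi b}\int_{\Gamma_b}V+\int_{\Gamma_b}|\nabla V|.
$$
Integration over $\rho/2<b<\rho$ gives
$$
a^2\eta(z)\le C\int_{D_1(z)}\big(\eta+|M-M'|\big)dx.
$$
Now (4.2) follows from Theorem 2(ii).

*Step 4: shallow water.* Let $d(z)\ge9$ and $\eta(z)>0$. We use Step 2 with $R=7$ and $\lambda=\max_{\bar D}\eta$. Direct expansion gives
$$
(P-P_\lambda)(x)=h(x)-\frac{h'(x^\lambda)+\lambda h'(z)}{1+\lambda}-\frac\lambda2|x-z|^2.\tag{4.3}
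$$
Since $h'$ is $\sqrt2$-Lipschitz, on $\partial D$ this is at most $\lambda(1+14\sqrt2-\frac{49}2)<0$. At $z$ it equals $\eta(z)>0$. Hence there is a maximum point $x\in D$ satisfying (4.1).

From $P_\lambda\ge P'$ we get $\eta(z)\le\eta(x)$. From (4.3) and (4.1) we get
$$
\eta(z)\le h(x)\big(1-(1+\lambda)^{-3}\big)\le3\lambda h(x).
$$
Combining these two bounds with (4.2),
$$
\eta(z)^3\le9\lambda^2h(x)^2\eta(x)\le C_\theta S^2e^{-3\theta d(z)}.
$$
Where $d<9$ we have $e^{\theta d}\eta\le e^9$. Thus $S^3\le C_\theta S^2+e^{27}$, and $S\le C_\theta$. ∎

## 5 Test cases and consequences

### 5.1 Lower bounds on the range

We compare a lake at rest with the classical adjusted state of uniform potential vorticity, whose geostrophic measure fills a half-plane.

**Proposition 6.** *The following properties hold.*

*(i) Theorem 5 is false for every $\theta>1$.*

*(ii) Fix $\varepsilon,H>0$ and define $\underline L_\varepsilon^{\,2}=\varepsilon/\log(1+\varepsilon/H)$. The depth estimate in Theorem 2(ii) is false, whatever the constant, if $e^{-\theta r/L}$ is replaced by $e^{-br}$ with $b>1/\underline L_\varepsilon$.*

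*Proof.* (i) Take $H=1$, $h\equiv1$ and $h'=(1-e^{-x_1})_+$. Both states are balanced. For $x_1>0$, the geostrophic coordinate $y_1=x_1+e^{-x_1}$ of the second state has derivative equal to its depth. So $\sigma$ is Lebesgue measure, and $\sigma'$ is its restriction to $\{y_1>1\}$. They agree on $D_r(z)$ for $z=(r+1,0)$, while $h(z)-h'(z)=e^{-1-r}$.

(ii) Let $\sigma=H\,dy$ and $\sigma'=H\mathbf 1_{\{y_1>0\}}dy$. By Proposition 1(iii), the depths of their restrictions to $D_n$ increase with $n$ and are at most $H$. By dominated convergence, the limits $h$ and $h'$ solve (2.3). The contraction argument of Proposition 1 applies to any measure with bounded density, so these solutions are unique. Hence $h\equiv H$, and $\eta=H-h'$ depends only on $x_1$, which we write as $x$.

Any estimate of the stated form passes to the limit $n\to\infty$. It therefore suffices to show that for each $b>1/\underline L_\varepsilon$ there is $c_b>0$ with $\eta(x)\ge c_be^{-bx}$ for large $x$. Note that $\eta$ is Lipschitz, so Theorem 2(ii) gives $\eta(x)\to0$ as $x\to+\infty$.

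Let $K$ be the one-dimensional Gaussian of variance $\varepsilon$, and let $q=e^{\eta/\varepsilon}-1$. The system (2.3) becomes
$$
\Big(1-\frac\eta H\Big)e^{-\eta/\varepsilon}=K*\frac{\mathbf 1_{(0,\infty)}}{1+K*q}.
$$
In particular $q>0$. Subtracting both sides from $1$ and using $\eta\le\varepsilon q$ gives
$$
\Big(1+\frac\varepsilon H\Big)q\ge K*\frac{K*q}{1+K*q}.
$$

Since $e^{\varepsilon b^2}>1+\varepsilon/H$, we can choose $\gamma>0$ such that $\alpha=[(1+\gamma)(1+\varepsilon/H)]^{-1}$ satisfies $\alpha e^{\varepsilon b^2}>1$. Choose $R$ with $q\le\gamma$ on $[R,\infty)$, and let
$$
\mathcal Au=\alpha\,K*K*(u\mathbf 1_{[R,\infty)}).
$$
Then $q\ge\mathcal Aq$. Since $K*K*e^{-bx}=e^{\varepsilon b^2}e^{-bx}$, there is $R'>R$ such that $\mathcal Ae^{-bx}\ge e^{-bx}$ on $[R',\infty)$.

Take $c_0>0$ with $c_0e^{-bx}\le q$ on $[R,R']$. The number $\sup_{x\ge R}(c_0e^{-bx}-q)_+$ is then at most $\alpha<1$ times itself, so it vanishes. As $\eta=\varepsilon\log(1+q)$, this is the required lower bound. ∎

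Define the *range* of the entropic inversion as the infimum of the lengths $l$ for which the depth estimate in Theorem 2(ii) holds with decay $e^{-r/l}$. It lies between $\underline L_\varepsilon$ and $L_\varepsilon$. In physical units, as $\varepsilon\to0$,
$$
\frac{gH}{f^2}+\frac\varepsilon2-O(\varepsilon^2)\ \le\ \text{range}^2\ \le\ \frac{gH}{f^2}+\varepsilon+O(\varepsilon^2).
$$

**Remark 3.** We have not determined the exact first-order correction within these bounds. Nor have we proved the pointwise estimate of Theorem 5 uniformly for $\varepsilon>0$, since the maximum principle on small discs used in its proof relies on $\varepsilon=0$.

### 5.2 An unbounded ocean

When $\sigma$ has infinite mass, the energy no longer selects a depth. Theorem 5 provides a replacement.

**Proposition 7.** *A nonnegative measure $\sigma$ on $\mathbb R^2$ is the geostrophic measure of a bounded balanced state $h$ on $\mathbb R^2$ if and only if $\sup_y\sigma(D_1(y))<\infty$. The bounded state is unique. If $h\le H$, then for all $z$, $r$ and $0\le\theta<1$,*
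$$
0\le h(z)-h_0\big[\sigma|_{D_r(z)}\big](z)\le C_\theta He^{-\theta r/\sqrt H}.
$$

*Proof.* Necessity follows from (2.2). For sufficiency, let $m_0=\sup_y\sigma(D_1(y))$. The states $h_n=h_0[\sigma|_{D_n}]$ increase with $n$. Let $H_n$ be the maximum of $h_n$, attained at $x_n$. Convexity of $P_n$ gives $h_n\ge H_n-c(\cdot,x_n)$. So the disc of radius $\sqrt{2H_n}$ about $x_n$ carries mass at least $\pi H_n^2$. By (2.2), this mass is sent into the concentric disc of twice the radius. Hence
$$
\pi H_n^2\le Cm_0(1+H_n),
$$
and $H_n$ is bounded.

The $h_n$ are therefore uniformly Lipschitz, and converge locally uniformly to a bounded balanced state $h$. By convexity, $\nabla P_n\to\nabla P$ almost everywhere. For $\chi\in C_c(\mathbb R^2)$, (2.2) lets us pass to the limit in $\int\chi(\nabla P_n)h_n\,dx=\int_{D_n}\chi\,d\sigma$. Thus $h$ has geostrophic measure $\sigma$.

Uniqueness follows from Theorem 5 as $r\to\infty$. The upper bound is Theorem 5 again, and the lower bound follows from Proposition 1(iii). ∎

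In particular, for a tolerance $\mathrm{tol}\to0$, the depth at a point is determined to within $\mathrm{tol}\cdot H$ by the particles lying within $(1+o(1))\log(1/\mathrm{tol})$ Rossby radii of it, however they are arranged.
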